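# A Short Proof of the Convergence Bound for Strongly Convex Federated Learning with Hierarchical Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical aggregation trains a federated learning (FL) model synchronously inside clusters and asynchronously across them. Wang, Xu, Liu, Huang, Qiao and Zhao bounded its expected optimality gap for a smooth, strongly convex loss with bounded gradient moments. In this paper, we prove their bound, with the same constants, by two short chains of inequalities and no analysis of local training. The proof needs only μ-strong convexity, a step size of at most 1/μ, and their second-moment bound at the initial and uploaded models. It applies to every run, whatever the staleness. The original hypotheses cannot all hold together, whereas these weaker ones hold for regularized logistic regression. For stochastic gradient descent on a β-smooth, strongly convex loss, with step size at most 1/β, bounded gradient deviation and a schedule independent of the samples, we also show that the second-moment bound is needed only at the initial model. An example shows that it cannot be dropped there.**

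***Index Terms*—Federated Learning, Hierarchical Aggregation, Staleness, Convergence Bound, Strong Convexity.**

## I. INTRODUCTION

In edge computing, FL lets many nodes train a common model while their data stay local [2]. Waiting for all nodes is slow, and connecting each of them to a remote parameter server (PS) is expensive. Wang et al. [1] therefore group the nodes into clusters. Each cluster averages its local models, and the PS mixes each average into the global model when it arrives. Their main result [1, Theorem 1] bounds the expected optimality gap after $T$ epochs in terms of the number of clusters.

Their proof has three stages. 1) An estimate for $H$ local updates is taken from the analysis of FedAsync [3]. 2) This estimate is carried through the two levels of aggregation. 3) The resulting recursion, which involves both the latest global model and a stale one, has to be solved. The details of the last stage are not displayed in [1].

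We show that neither the local estimate nor the delayed recursion is needed. The assumed gradient bound places every uploaded model in one sublevel set of the loss. Each epoch moves the global model a limited fraction of the way toward a point of that set, and this already gives the bound. Our contributions are the following:

1) We give a self-contained proof of [1, Theorem 1] with unchanged constants (Theorem 1). It uses μ-strong convexity, a step size of at most $1/\mu$, and the second-moment bound at the initial and uploaded models. It needs no condition on the initial gap and holds for each run.

2) For stochastic gradient descent (SGD), we obtain the bound in expectation when the second moment is bounded only at the initial model (Theorem 2). This extension keeps the convexity, smoothness, step-size and deviation assumptions of [1], and takes the schedule to be independent of the samples.

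3) We explain why the hypotheses of [1] are inconsistent, and verify that ours are satisfiable. We also show that the bound can fail if the second-moment assumption is removed altogether (Theorem 3).

## II. PRELIMINARIES

In this section, we discuss earlier analyses, recall the mechanism, and state the bound to be proved.

### A. Analyses of Asynchronous Federated Learning

Xie et al. [3] introduced the staleness-weighted update used in [1]. The current version of their paper treats weakly convex losses under bounded delay. Wu et al. [4] obtain a bound of the same shape as that of [1], with different assumptions and constants, by comparing each cluster with a virtual centralized model. All three works estimate the progress of local training, as summarized in Table I. We know of no earlier proof of the particular bound in [1] other than the one given there.

| Proof | Analysis of local training | Smoothness inequality | Conclusion |
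|---|---|---|---|
| [1], using [3] | Descent over $H$ steps | Used | In expectation |
| [4] (related bound) | Drift from a virtual model | Used | In expectation |
| Theorem 1 below | None | Not used | For every run |

TABLE I: Ingredients of the proofs

Our first step, Eq. (9), is known. It combines the Polyak–Łojasiewicz inequality [5] with Jensen's inequality. Nguyen et al. [6] use it to show that a strongly convex loss cannot have bounded stochastic gradients on the whole space, and Hu et al. [7] note the same conflict in asynchronous FL. We also recall this estimate being applied to the stale term in an early version of [3], which we could not consult. What we add is that Eq. (9) and convexity yield the entire bound of [1].

### B. Cluster-based Training

There are $N$ edge nodes in $\mathcal K$ clusters, where $1\le\mathcal K\le N$. Node $i$ holds a finite nonempty dataset $D_i$. Sample $j$ has a differentiable loss $f(w;j)$, where $w\in\mathbb R^d$ and $d\ge1$. The global loss is

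$$F(w)=\frac{1}{\sum_i|D_i|}\sum_{i=1}^N\sum_{j\in D_i}f(w;j).\tag{1}$$

Training starts from a fixed model $w^0$. One cluster reports in each epoch $t\ge1$. Its nodes have started from a global model $w^{s_t}$, where $0\le s_t<t$. Each of them has made $H\ge1$ local updates

$$x\leftarrow x-\eta\nabla f(x;j),\tag{2}$$

with step size $\eta>0$ and a fresh uniform sample $j$ from its own dataset. The cluster uploads the average $v^t$ of the resulting models, weighted by dataset size.

### C. Global Update under Staleness

The PS computes

$$w^t=(1-\alpha_t)w^{t-1}+\alpha_tv^t,\qquad 0\le\alpha_t\le\alpha:=1-\frac{\mathcal K-1}{N}.\tag{3}$$

In [1], the weight $\alpha_t$ equals $\alpha$ up to a staleness threshold and decays polynomially beyond it. We use only the inequalities in Eq. (3).

### D. Problem Formulation

*Assumption 1:* The loss $F$ is μ-strongly convex and β-smooth, with $\mu>0$. These properties are, respectively, the left and right inequalities in

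$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac\beta2\|y-x\|^2,\quad\forall x,y.\tag{4}$$

In particular, $\mu\le\beta$. We write $w^*$ for the minimizer of $F$ and $\Delta(w)=F(w)-F(w^*)$ for the optimality gap. The function $\Delta$ is convex and nonnegative.

*Definition 1:* Fix $Q_1,Q_2\ge0$. The *deviation bound* and the *second-moment bound* at a point $w$ are, respectively,

$$\mathbb E_{j\sim D_i}\|\nabla f(w;j)-\nabla F(w)\|^2\le Q_1,\quad\forall i,\tag{5}$$

$$\mathbb E_{j\sim D_i}\|\nabla f(w;j)\|^2\le Q_2,\quad\forall i.\tag{6}$$

Set

$$\rho=\frac{\mathcal K-1}{N}+\alpha(1-\eta\mu)^H,\qquad C=\frac{Q_1+Q_2}{2\eta\mu^2}.\tag{7}$$

The theorem of Wang et al. takes Assumption 1, Eqs. (5) and (6) at every $w\in\mathbb R^d$, and the two conditions $\eta<1/\beta$ and $\Delta(w^0)>C$. Its conclusion is

$$\mathbb E\,\Delta(w^T)\le\rho^T\Delta(w^0)+(1-\rho^T)\,C.\tag{8}$$

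These hypotheses cannot hold simultaneously (Section IV-B). A proof that appealed to this conflict would say nothing about training. We therefore prove Eq. (8) from a satisfiable weakening of them.

## III. CONVERGENCE ANALYSIS

### A. Direct Proof of the Bound

*Theorem 1:* Let $F$ be μ-strongly convex and let $0<\eta\mu\le1$. Consider any run of Eq. (3) in which the second-moment bound (6) holds at $w^0,v^1,\dots,v^T$. Then, for any $Q_1\ge0$,

$$\Delta(w^T)\le\rho^T\Delta(w^0)+(1-\rho^T)\,C.$$

*Proof:* Put $M=\eta\mu C=(Q_1+Q_2)/(2\mu)$, and suppose that Eq. (6) holds at $w$. Since $\nabla F(w)$ is the average of the sample gradients, Jensen's inequality gives $\|\nabla F(w)\|^2\le Q_2$. By strong convexity and completion of the square,

$$\Delta(w)\le\langle\nabla F(w),w-w^*\rangle-\frac\mu2\|w-w^*\|^2\le\frac{\|\nabla F(w)\|^2}{2\mu}\le M.\tag{9}$$

Thus the convex set $\{\Delta\le M\}$ contains $w^0,v^1,\dots,v^T$, and hence also $w^1,\dots,w^T$. For $1\le t\le T$,

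$$\begin{aligned}\Delta(w^t)&\le(1-\alpha_t)\Delta(w^{t-1})+\alpha_tM\\&\le(1-\alpha)\Delta(w^{t-1})+\alpha M\\&\le\rho\,\Delta(w^{t-1})+(1-\rho)\,C.\end{aligned}\tag{10}$$

The first line is convexity. The second uses $\alpha_t\le\alpha$ and $\Delta(w^{t-1})\le M$. The third compares the two terms separately, using $1-\alpha\le\rho$ and $\alpha\eta\mu\le1-\rho$. Both follow from $0\le(1-\eta\mu)^H\le1-\eta\mu$.

Subtracting $C$ and iterating gives $\Delta(w^T)-C\le\rho^T(\Delta(w^0)-C)$. ∎

Under the hypotheses of [1], Eq. (6) holds everywhere and $\eta\mu<\mu/\beta\le1$. Theorem 1 then applies to every run, and taking expectations gives Eq. (8). **This completes the proof of [1, Theorem 1].** Nothing in the rest of the paper is needed for it.

The proof does not depend on how $v^t$ was produced. As long as Eq. (6) holds at the stated points, it covers other local solvers, unbounded staleness, and arrival orders that depend on the samples.

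### B. Extension to a Second-Moment Bound at the Initial Model

Theorem 1 assumes Eq. (6) at the uploaded models, as [1] does. For SGD, one standard descent inequality (see, e.g., [8]) removes this requirement. By the *schedule* we mean the sequence of reporting clusters, starting indices $s_t$ and weights $\alpha_t$.

*Theorem 2:* Let Assumption 1 hold with $\eta\le1/\beta$, and let the local updates follow Eq. (2). Suppose that: 1) the schedule is independent of the samples; 2) Eq. (5) holds at every point from which a local update can be made; and 3) Eq. (6) holds at $w^0$. Then Eq. (8) holds for every $T$.

*Proof:* Condition on the schedule. For a local update from $x$ with $g=\nabla f(x;j)$, smoothness and $\eta\beta\le1$ give

$$\begin{aligned}\Delta(x-\eta g)&\le\Delta(x)-\eta\langle\nabla F(x),g\rangle+\frac\eta2\|g\|^2\\&=\Delta(x)-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\|g-\nabla F(x)\|^2.\end{aligned}$$

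The first two inequalities of Eq. (9) hold at every point, so $\|\nabla F(x)\|^2\ge2\mu\Delta(x)$. Since $j$ is fresh and $Q_1\le2\mu M$, Eq. (5) yields

$$\mathbb E\,\Delta(x-\eta g)\le(1-\eta\mu)\,\mathbb E\,\Delta(x)+\eta\mu M.$$

Hence local updates preserve the property $\mathbb E\,\Delta\le M$. By convexity, so do both aggregations, whose weights are now fixed. The property holds at $w^0$ by Eq. (9), so by induction it holds for every $v^t$ and $w^t$. Eq. (10) therefore holds with $\mathbb E\,\Delta$ in place of $\Delta$. We iterate it and average over the schedule. ∎

## IV. EVALUATION OF THE ASSUMPTIONS

### A. A Model Satisfying Our Assumptions

Consider regularized logistic regression,

$$f(w;j)=\log\bigl(1+e^{-y_j\langle x_j,w\rangle}\bigr)+\frac\mu2\|w\|^2,\qquad\|x_j\|\le R,\quad y_j\in\{-1,1\}.$$

Assumption 1 holds with $\beta=\mu+R^2/4$. Each sample gradient has the form $\mu w+u$ with $\|u\|\le R$, so Eq. (5) holds everywhere with $Q_1=4R^2$.

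Let $\eta\le1/\beta$ and $r=\max\{\|w^0\|,R/\mu\}$. A local update from a point of norm at most $r$ gives a point of norm at most $(1-\eta\mu)r+\eta R\le r$. Averaging also preserves this ball. Thus Eq. (6) holds at every model of every run with $Q_2=(\mu r+R)^2$, independently of $T$. Theorem 1 applies to all schedules, and Theorem 2 to those independent of the samples.

### B. The Original Assumptions

The hypotheses of [1] contain two conflicts, and our proofs rely on neither.

**Global gradient bound.** If Eq. (6) held on all of $\mathbb R^d$, Eq. (9) would make $\Delta$ bounded. However, $\Delta(w)\ge\frac\mu2\|w-w^*\|^2$. This is the observation of [6].

**Initial gap.** Even if Eq. (6) is required only at $w^0$, Eq. (9) gives $\Delta(w^0)\le\eta\mu C\le C$. This excludes the condition $\Delta(w^0)>C$.

Theorems 1 and 2 show that Eq. (8) remains true once that condition is deleted and the gradient bound is localized. Its right-hand side, $C-\rho^T(C-\Delta(w^0))$, is then nondecreasing in $T$. The bound therefore limits how far the loss can rise. It does not establish the decrease in $T$ that is invoked in [1, Section III-A]. This has no bearing on the experimental results of [1].

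### C. Necessity of the Second-Moment Bound

One could try to keep $\Delta(w^0)>C$ and discard Eq. (6) instead, so that Eq. (8) would describe a true decrease. The resulting statement is false.

*Theorem 3:* For any $Q_1,Q_2\ge0$, there is an instance with a fixed schedule that satisfies Assumption 1, Eq. (5) everywhere, $\eta<1/\beta$ and $\Delta(w^0)>C$, and for which Eq. (8) fails at $T=5$.

*Proof:* Take $d=1$ and $f(w;j)=w^2/2$ for all $j$. Then $\mu=\beta=1$ and the left-hand side of Eq. (5) is zero. Let $N=10$, $\mathcal K=5$, $H=1$ and $\eta=1/2$, so that $\rho=7/10$ and $\rho^5<1/5$. Choose $w^0>0$ with $\Delta(w^0)>20C$.

Let all five clusters start from $w^0$ and report in turn. Each uploads $w^0/2$, so $w^5\ge w^0/2$ for any weights allowed by Eq. (3). Hence

$$\Delta(w^5)\ge\frac{\Delta(w^0)}4>\frac{\Delta(w^0)}5+C>\rho^5\Delta(w^0)+(1-\rho^5)\,C.\qquad∎$$

## V. CONCLUSION

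We have derived the bound of Wang et al. from a known estimate of the optimality gap and the convexity of the loss. For a μ-strongly convex loss and $\eta\le1/\mu$, the bound holds on every run whose initial and uploaded models satisfy the second-moment bound. Under the SGD assumptions of Theorem 2, it holds in expectation when the second moment is bounded at the initial model alone, and that last requirement cannot be removed.
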